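# Sharp worst-case asymptotics for minimal simple conic quadratic reformulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many cone constraints $u^2\le vw$ are needed to express $t_0^S\le t_1^{r_1}\cdots t_n^{r_n}$, where the $r_i$ are positive integers with sum $S$. We work with simple reformulations in the sense of Wang: $u,v,w$ are single variables, and the constraints may refer to one another cyclically. The bound of Kian, Berk and Gürler can be of order $n\log_2 S$. We prove that, as $S\to\infty$ and uniformly in $2\le n\le S$, the worst case over all exponents is

$$(1+o(1))\max\left\{\log_2 S,\ \ n+\min(n,\sqrt S),\ \ \frac{n\log_2(S/n)}{\log_2(n\log_2 S)}\right\}.$$

We also show that, for fixed $n$, the minimum exceeds $\log_2S$ by a bounded amount. For large $n$, the best such bound is of order between $2^n/n$ and $2^n$.

## 1. Introduction

Products of variables with rational exponents arise in models with $p$-norms, power cones and higher moment risk measures. Before such a model is passed to a Second Order Cone Programming solver, each product inequality is replaced by a system of three-dimensional cone constraints [1]. Many such systems exist, and the size of the resulting program depends on the choice.

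Kian, Berk and Gürler [6] asked for the smallest system. Their main result bounds its size by the number of ones in the binary expansions of the exponents. For $n$ exponents with sum $S$, this bound and its successors guarantee $O(n\log S)$ constraints. The best general lower bound we know of is $\max\{\lceil\log_2S\rceil,n-1\}$, due to Wang [12].

We close this gap for the worst case of simple reformulations, including the leading constant and with no restriction on the relative growth of $n$ and $S$. The answer has several phases. Wang's bound $\log_2S$ is asymptotically exact for up to $\log_2\log_2S$ variables. When $S$ is polynomial in $n$, the cost per variable rises from 1 to 2 while $S$ is of order $n^2$. It stays at 2 until $S=n^3$, and equals $\mu-1$ at $S=n^\mu$ for $\mu\ge3$.

Section 2 gives the definitions and reviews earlier work. Section 3 states the results and presents four constructions which together attain the worst-case size. Section 4 compares the bounds, and Section 5 concludes. The lower bounds are proved in the Appendix.

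## 2. Preliminaries and literature review

All variables are non-negative, and logarithms are to base 2. We write $\nu(x)$ for the number of ones in the binary expansion of $x$, and $|y|$ for the sum of the coordinates of a vector $y$. The *odd part* of a positive integer is its largest odd divisor.

**Definition 1.** Let $n\ge2$, and let $r=(r_1,\dots,r_n)$ consist of positive integers with sum $S$. The corresponding *$n$-block inequality* is

$$t_0^{S}\le t_1^{r_1}\cdots t_n^{r_n}.\tag{1}$$

Throughout, $m=\log S$ and $M=\lceil m\rceil$.

For integer $m$, this is the $n$-block power-$m$ inequality of [6].

**Definition 2** ([12, Definition 1]). A *simple conic reformulation* of (1) of size $N$ consists of a set $V$, formed by $t_0$ and $N-1$ auxiliary variables, and of constraints

$$v^2\le v'v''\quad(v\in V),\qquad v',v''\in V\cup\{t_1,\dots,t_n\},\tag{2}$$

such that the projection of (2) onto $(t_0,\dots,t_n)$ is (1). The least size is denoted by $L(r)$. Its maximum over all $r$ with $n$ entries and sum $S$ is denoted by $L^*(n,S)$.

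The variable $t_0$ may occur on a right-hand side. Constraints with a repeated variable are allowed and are counted.

For $S=2^m$, Proposition 1 of [6] states that

$$L(r)\le\sum_{i=1}^n\nu(r_i)-1.\tag{3}$$

For general $S$ one adds $\nu(2^M-S)$; see [2]. Morenko et al. [9] showed that $m$ constraints suffice when $n=3$ and $S=2^m$. Wang [12, Theorem 6 and Corollary 12] proved that

$$L(r)\ge\max\{M,\,n-1\}\qquad\text{if }\gcd(r_1,\dots,r_n)=1.\tag{4}$$

He showed that equality holds for $n=2$, and deduced a general upper bound which is at most $(n-1)M$. Blanco and Martínez-Antón [2,3] compute minimal reformulations by integer programming over mediated graphs. Zhou, Chen and Bruck [14] studied networks of fair splitters that generate a given distribution, and found the optimal size for two outcomes. We borrow their terminology and their device of returning unused flow to the start.

The closest asymptotic results concern addition chains. Pippenger [11] showed that a monomial in $n$ variables with $m$-bit exponents takes $m+(1+o(1))nm/\log(nm)+O(n)$ multiplications in the worst case; see [7] for refinements. We use several ideas from that area:

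- tabulating short patterns (Brauer [4], Lupanov [8]);
- collecting equal digits (Yao [13]);
- gaining $\log n+\log m$ bits per operation (Nechiporuk [10], Pippenger [11]);
- proving lower bounds by counting (Erdős [5]).

Our problem differs because a cone constraint averages exponent vectors instead of adding them. The sum in Pippenger's formula becomes a maximum here. We also have to determine the term of order $n$, which dominates when $S$ is polynomial in $n$.

## 3. Problem statement

We first restate the problem in terms of flows. This is the dual form of the correspondence with mediated sets in [12].

**Definition 3.** A *splitter* of value $f>0$ emits two *pieces* of size $f/2$. A *network* for a list $A$ of positive numbers is a finite family of splitters, one of which is the *root*, with every piece assigned to a splitter or to an entry of $A$. Each entry $x$ must receive total size $x$, and each splitter other than the root must receive its value. There is no condition on what the root receives.

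The *digraph* of a network has an arc from each splitter to the recipient of each of its two pieces.

**Lemma 1.** *The least number of splitters in a network for $r$ is $L(r)$. In a smallest network every vertex is reachable from the root, and the rooted digraph with its labelled entries determines $r/S$.*

**Proof.** Identify the root with $t_0$, the entries with $t_1,\dots,t_n$, and the arcs $v\to v'$, $v\to v''$ with the constraint $v^2\le v'v''$. Consider the random walk that follows each outgoing arc with probability $1/2$ and stops at $t_1,\dots,t_n$. Let $p_i(v)$ be the probability that the walk from $v$ stops at $t_i$. Then $p_i(v)=(p_i(v')+p_i(v''))/2$. So for positive $t_1,\dots,t_n$, the values

$$v=\prod_i t_i^{p_i(v)}\qquad(v\in V)\tag{5}$$

satisfy (2).

Take a smallest network, with values $f_v$. The unreachable splitters receive pieces only from one another, and they receive as much as they emit. They therefore send nothing elsewhere and could be deleted, so there are none. By total balance, the root receives its value minus $S$. Hence every real function $\phi$ on the vertices satisfies

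$$\sum_{v\in V}f_v\Big(\phi(v)-\frac{\phi(v')+\phi(v'')}2\Big)=S\phi(t_0)-\sum_ir_i\phi(t_i).$$

Taking $\phi=p_i$ gives $p_i(t_0)=r_i/S$, so the digraph determines $r/S$. If (2) holds with $t_0>0$, then all variables are positive by reachability, and taking $\phi=\log$ gives (1).

Conversely, suppose that (1) holds. If $t_0=0$, set the auxiliary variables to zero. Otherwise, decrease $t_1$ until (1) is an equality, use (5), and restore $t_1$, which occurs only on right-hand sides. Thus the network gives a reformulation.

Now take a smallest reformulation. Unreachable auxiliary variables could be set to zero and deleted, so there are none. Let $\pi(v)$ be the probability that the walk from $v$ never stops. The values $v=2^{\pi(v)}$, $t_1=\dots=t_n=1$ satisfy (2), so $\pi(t_0)=0$. By (5), we have $\prod t_i^{p_i(t_0)}\le\prod t_i^{r_i/S}$ for all positive $t_i$, which forces $p_i(t_0)=r_i/S$. Let $f_v$ be $S$ times the expected number of visits to $v$ by the walk from $t_0$. These values are finite and positive, and they define a network for $r$. □

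We accordingly write $L(A)$ for the least size of a network for any list $A$. It is invariant under scaling, and equals 1 for a single entry.

Suppose that the entries of $A$ and $N$ new splitters can all be supplied from the pieces of those splitters and a non-empty list $B$ of *outside pieces*, each piece being used at most once. Then

$$L(A)\le N+L(B).\tag{6}$$

Indeed, take a network for $B$ and redirect what each entry receives to the place where that entry is used. Send all unused pieces to the root.

Three special cases of (6) recur. We may *cut* an entry into several with the same sum, or *pad* the list with a new entry, both at no cost. We may also *merge* two entries $x,x$ into $2x$, at the cost of one splitter. Entries and pieces of size zero are always omitted.

**Example 1.** For $t_0^{16}\le t_1t_2^3t_3^5t_4^7$, the cuts $7=5+2$, $3=1+2$ and $10=2+8$, together with six merges, give

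$$w_1^2\le t_3t_4,\quad w_2^2\le t_1t_2,\quad w_3^2\le t_2t_4,\quad w_4^2\le w_1w_2,\quad w_5^2\le w_3w_4,\quad t_0^2\le w_1w_5 .$$

Bounds (3) and (4) give $4\le L(r)\le7$. Proposition 5(a) in the Appendix shows that 6 is optimal.

Part (a) of the next lemma is the argument behind (3).

**Lemma 2.** *Let $A$ be a list of $p$ positive integers with sum $\Sigma\le2^k$, where $k\ge1$ is an integer.*

*(a) Cutting, padding and $\sum_{x\in A}\nu(x)+\nu(2^k-\Sigma)-1$ merges turn $A$ into the single entry $2^k$.*

*(b) If the odd parts of the entries take at most $d$ values, each with at most $a$ bits, then $L(A)\le p+3adk$.*

**Proof.** (a) Pad with $2^k-\Sigma$, cut all entries into powers of two, and merge for as long as possible. A list of distinct powers of two with sum $2^k$ has only one entry.

(b) Merge until the entries are distinct. If $p'$ entries remain, this costs $p-p'$. Merging preserves odd parts, so $p'\le d(k+1)$. By (a), $L(A)\le p-p'+ap'+k\le p+3adk$. □

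Our main results are the following.

**Theorem 1.** *As $S\to\infty$, uniformly in $2\le n\le S$, the worst-case size of a minimal simple conic reformulation is*

$$L^*(n,S)=(1+o(1))\max\left\{m,\ \ n+\min(n,\sqrt S),\ \ \frac{n(m-\log n)}{\log(nm)}\right\}.\tag{7}$$

**Theorem 2.** *The quantity $\gamma(n)=\sup_{S\ge n}\big(L^*(n,S)-\log S\big)$ is finite for every $n\ge2$. For $n\ge8$,*

$$\frac{2^{n-6}}{n}-2\log n-1\ \le\ \gamma(n)\ \le\ 2^n+O(n2^{n/2}).$$

Implied constants are absolute unless stated otherwise.

### 3.1. A reformulation for few blocks

We tabulate short bit patterns and then spend one constraint each time a pattern occurs. For two outcomes, a table of this kind appears in the size-relaxed construction of [14].

**Proposition 1.** *(a) For every integer $1\le b\le n$, we have $L(r)\le nM/b+O(nb2^b)$.*

*(b) $L(r)\le M+2^n+O(n2^{n/2})$.*

**Proof.** (a) Every $r_i$ is less than $2^M$. Call the bits of $r_1,\dots,r_n$ in position $e$ *level $e$*. List all $nM$ bits level by level, starting from level 0. Divide the list into $p=\lceil nM/b\rceil$ segments of length $b$, the last possibly shorter. A segment starting in level $e$ contributes a vector $2^ey$ to $r$, where $y\in\{0,1,2\}^n$ and $|y|\le2b$. At most $n2^b$ vectors $y$ occur.

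Choose $c$ with $2b\le2^c<4b$. We give each segment a number $\sigma\in\{2^c,2^{c+1}\}$ so that $\Sigma=\sum2^e\sigma$, summed over the segments, is divisible by $2^{M+c}$. Suppose that the sum over the segments starting below level $e$ is divisible by $2^{e+c}$. At least one segment starts in level $e$, since $b\le n$. Give all such segments $\sigma=2^c$, and double one of these numbers if needed to make the sum divisible by $2^{e+c+1}$.

There are at most $2n2^b$ types $(y,\sigma)$. For each type that occurs, let $\lambda$ be the sum of $2^e$ over its segments. Cut $r$ into the lists $\lambda y$. Cut and pad each of these to $\sigma$ copies of $\lambda$, and combine the copies into the entry $\lambda\sigma$ with fewer than $8b$ merges.

Now cut the resulting entries into the $p$ powers of two $2^e\sigma$. Their sum $\Sigma$ is a multiple of $2^{M+c}$ and is at most $2n\,2^{M+c}$. Its distance to the next power of two therefore has $O(\log n)$ binary ones. Lemma 2(a) finishes with $p+O(\log n)$ merges.

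(b) Level $e$ contributes $2^ey$ with $y\in\{0,1\}^n$. Let $\lambda_y$ be the sum of $2^e$ over the levels with pattern $y$. Use the two halves of each level as segments, all with $\sigma=2^c$, where now $n\le2^c<2n$. There are $O(2^{n/2})$ types, so combining them as in (a) costs $O(n2^{n/2})$ merges.

Cut the result into two entries $2^c\lambda_y$ for each $y$, and merge these pairs at cost at most $2^n$. Finally, cut into the entries $2^{c+1+e}$, $0\le e<M$, pad with $2^{c+1}$, and merge $M$ times. □

### 3.2. A reformulation for many blocks with long exponents

Here we use a table of vectors and a table of scalars, so that one constraint accounts for the bits of both indices.

**Proposition 2.** *For integers $a,b\ge1$ and $w=a+b$,*

$$L(r)\le nM/w+O\big(nw^22^b+a2^a(M+w)\big).$$

**Proof.** We first show that every $\rho\in\mathbb Z^2$ satisfies

$$\rho\equiv\lambda\,(2^s,\eta)+\lambda'\,(2^a\eta',2^{b+s'})\pmod{2^w}\tag{8}$$

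for some odd $\lambda,\lambda'\in[1,2^a)$ and integers $0\le s,s'\le a$ and $0\le\eta,\eta'<2^b$.

Choose $\lambda,s$ with $\lambda2^s\equiv\rho_1\pmod{2^a}$. Since $\lambda$ is odd, we can choose $\eta$ with $\lambda\eta\equiv\rho_2\pmod{2^b}$. Then $\rho-\lambda(2^s,\eta)=(2^a\rho_1',2^b\rho_2')$ for integers $\rho'_1,\rho'_2$. Solving $\lambda'2^{s'}\equiv\rho_2'\pmod{2^a}$ and $\lambda'\eta'\equiv\rho_1'\pmod{2^b}$ in the same way gives (8). The vectors on the right of (8) belong to a fixed set $Y$ of at most $2(a+1)2^b$ non-zero vectors with coordinates in $[0,2^w]$.

Sort the exponents and pair the first with the second, the third with the fourth, and so on. At most one is left over. For a pair with bit lengths $\ell_1\le\ell_2$, put $J=\max\{0,\lfloor\ell_1/w\rfloor-2\}$. For $j=0,\dots,J-1$, use (8) to subtract two terms $2^{jw}\lambda y$, with $y\in Y$, so that the residual pair becomes divisible by $2^{(j+1)w}$.

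Step $j$ subtracts less than $2^{(j+2)w}$ from each coordinate. If $J>0$, the total subtracted is less than $2^{(J+1)w+1}\le2^{\ell_1-1}$. So the residuals are non-negative, and each has at most $\ell_2-Jw\le\ell_2-\ell_1+3w$ binary ones. By sorting, the differences $\ell_2-\ell_1$ sum to at most $M$. Hence all residuals and the unpaired exponent can be cut into $O(M+nw)$ powers of two.

For each pair and each $y\in Y$, collect the subtracted terms into one list $\Lambda y$. By Lemma 2(a), scaled by $\Lambda$, this list becomes the entry $2^{w+1}\Lambda$ after $O(w)$ merges. The total cost is $O(nw^22^b)$. Cut these entries back into one entry $2^{w+1}2^{jw}\lambda$ per term.

We now have at most $nM/w+O(M+nw)$ entries. Their sum is at most $2^{M+w+1}$, and their odd parts are less than $2^a$. Lemma 2(b) completes the proof. □

### 3.3. A reformulation for polynomially bounded powers

When $S$ is polynomial in $n$, each variable may use only a bounded number of constraints, and the optimal number need not be an integer. We attain it by letting several entries share a chain of splitters.

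**Proposition 3.** *Fix a real $\mu\ge3$. If $S\le n^\mu$, then $L(r)\le(\mu-1+o(1))n$ as $n\to\infty$, uniformly in $r$.*

**Proof.** Fix an integer $h\ge5$, and put

$$\beta=\lceil n^{1/h}\rceil,\qquad P=\beta^{h-1},\qquad u=h-4,\qquad \Gamma=1+\frac{(\mu-2)h+1}{u}+\frac3h .$$

Constants in this proof may depend on $h$ and $\mu$, and $n$ is large. Note that $P=O(n/\beta)$ and $\Gamma\ge2$.

We shall apply (6) with at most $\Gamma n$ new splitters and outside pieces in total. The outside pieces will be multiples of $2^{-h}$, have sum at most $2S$, and take $O(n(\log n)^h/\beta)$ different values. After scaling, Lemma 2(b) with $a,k=O(\log n)$ then gives $L(r)\le\Gamma n+o(n)$. This suffices, since $\Gamma\to\mu-1$ as $h\to\infty$.

*Step 1: reductions.* A merge costs 1 and removes one entry, so we may assume that the entries are distinct. Supply each entry below $P^2$ by two outside pieces, given by its expansion in base $P$. These take at most $2P$ values. At most $n/\beta$ entries are at least $\beta^{(\mu-1)h+1}$; supply each by one outside piece.

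The other entries lie in $O(1)$ classes $[\beta^j,\beta^{j+1})$, where $K=j-h$ satisfies

$$u\le K\le(\mu-2)h+1.$$

We treat each class in rounds until fewer than $hP$ of its entries remain. Each remaining entry is then supplied by one outside piece.

*Step 2: selecting the tuples of a round.* Take disjoint sets $X_1,\dots,X_h$, each with $P$ remaining entries of the class. By Chebyshev's estimate, there are $\Omega(P/\log n)$ primes in $(P,2P]$. A non-zero difference of two entries is less than $n^\mu$ in absolute value, so it is divisible by $O(1)$ of these primes. Hence, for one such prime $q$, only $O(P\log n)$ ordered pairs of elements of a common $X_i$ are congruent modulo $q$.

By the Cauchy–Schwarz inequality, each $X_i$ meets $\Omega(q/\log n)$ residue classes. So does $2^iX_i$, since $q$ is odd. Averaging over all shifts, we find $s_1,\dots,s_h\in\{0,\dots,q-1\}$ such that $\Omega(P/(\log n)^h)$ values $\rho\in\{0,\dots,q-1\}$ admit entries $x_i\in X_i$ with

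$$2^ix_i\equiv\rho+s_i\pmod q,\qquad i=1,\dots,h.$$

Choose one tuple $(x_1,\dots,x_h)$ for each such $\rho$. These tuples are disjoint, and the round supplies all of them. There are therefore $O(n(\log n)^h/P)$ rounds in total.

*Step 3: a shared register.* Fix a tuple, and write

$$2^ix_i=\rho+s_i+q(d_i+e_i\beta^K),\qquad 0\le d_i<\beta^K,$$

with integers $d_i,e_i$. Since $\beta^{j-1}<q\beta^K\le2\beta^{j-1}$, we have $\beta-1\le e_i\le2^h\beta^2$.

Call an integer *sparse* if it equals $\sum_{l=0}^{K-1}\epsilon_l\beta^l$ for integers $|\epsilon_l|<\beta$, at most $u$ of which are non-zero. There are $O(\beta^u)$ sparse integers, all of absolute value less than $\beta^K$.

Write $K=ku+\theta$ with $k\ge1$ and $0\le\theta<u$, and put $c_i=\lceil i\theta/u\rceil$. For $1\le i\le h$ and $(i-1)\theta\le l<i\theta$, let $\xi_l$ be the base-$\beta$ digit of $d_i$ in position $l\bmod K$. For $l\ge h\theta$, let $\xi_l=0$.

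Start with a register of $K$ zero digits. Write $\xi_0,\xi_1,\dots$ into it in order, putting $\xi_l$ in position $l\bmod K$. Let $z_i$ be the integer held after $c_iu$ digits have been written, so that $z_0=0$. Since $c_i-c_{i-1}\in\{0,1\}$, the difference $z_i-z_{i-1}$ is sparse. It is zero when $c_i=c_{i-1}$.

Moreover, $i\theta\le c_iu\le(i-1)\theta+K$. So the $\theta$ digits taken from $d_i$ have been written into $z_i$ and have not been overwritten. Thus $d_i$ and $z_i$ differ in at most $ku$ positions, and

$$d_i-z_i=\delta_{i1}+\dots+\delta_{ik}$$

with every $\delta_{il}$ sparse.

*Step 4: the chain.* For $0\le i\le h$, put $H_i=\rho+q\big(z_i+(c_i+1)\beta^K\big)$. For $1\le i\le h$, introduce a splitter of value $2^{1-i}H_i$. One of its pieces goes to $x_i$. The other goes to splitter $i+1$, or is unused if $i=h$. Give splitter 1 the amount $H_0$ as two outside pieces, namely $\rho\bmod\beta$ and the rest.

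Splitter $i$ has now received $2^{1-i}H_{i-1}$. If $c_i=c_{i-1}$, this is its value. Otherwise, complete it with the positive outside piece $2^{1-i}q(\beta^K+z_i-z_{i-1})$.

The entry $x_i$ still needs $2^{-i}$ times

$$2^ix_i-H_i=\sum_{l=1}^{k-1}q(\beta^K+\delta_{il})+\Big[s_i+q\big((e_i-c_i-k)\beta^K+\delta_{ik}\big)\Big].$$

These $k$ terms are positive for large $n$, because $e_i\ge\beta-1$ and $c_i+k=O(1)$. Multiplied by $2^{-i}$, they are the remaining outside pieces.

The number of splitters and outside pieces used by the tuple is

$$h+2+c_h+hk\le h+3+hK/u\le\Gamma h.$$

The one unused piece is at most $x_h$, so the outside pieces sum to at most $2\sum_i x_i$. Within a round, $q$, $K$ and the $s_i$ are fixed. The outside pieces of the round therefore take $O(\beta^{u+2}+q/\beta)=O(P/\beta)$ values. Over all rounds, together with the $O(n/\beta)$ values from Step 1, this gives $O(n(\log n)^h/\beta)$ values, as required. □

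### 3.4. A reformulation for at most quadratic powers

In this range, many entries have the same odd part. One chain can serve all such entries, and its surplus pieces can be used elsewhere.

**Proposition 4.** *If $S\le n^2$, then $L(r)\le n+\sqrt S+O\big(n^{0.9}(\log n)^2\big)$.*

**Proof.** Merge until the entries are distinct. If $D$ entries remain, this costs $n-D$. Put $Q=2\sqrt S$. Group the entries not exceeding $Q$ by their odd parts, and let each larger entry form a group by itself.

Let $U_1<\dots<U_T$ be the largest entries of the groups, and let $k$ be the number of odd integers in $[1,Q]$. Then

$$T-\frac SQ\le\sum_{j=1}^T\Big(1-\frac{U_j}Q\Big)\le\sum_{l=1}^{k}\Big(1-\frac{2l-1}Q\Big)=k-\frac{k^2}Q\le\frac Q4 .$$

Hence $T\le\sqrt S\le n$.

Consider a group with at least two entries, with smallest entry $x$ and largest entry $U$. Introduce splitters of values $2U,U,\dots,2x$, each feeding the next. Their remaining pieces are $U,U/2,\dots,x$ and a second copy of $x$. Use these to supply the entries of the group, and call the pieces left over *spare*. The spare pieces of the group are distinct, have the odd part of the group, and are at most $U/2\le\sqrt S$.

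Over all groups, the spare pieces are therefore distinct integers in $[1,\sqrt S]$. If there are $\sigma$ of them, we have introduced $D+\sigma-T$ splitters. Group $j$ has one unmet demand $F_j$, equal to $U_j$ for a single entry and to $2U_j$ otherwise. We have $F_j\ge j$ and $\sum_j F_j\le2S$, and no value occurs more than twice among the $F_j$.

Call $j$ *heavy* if $F_j>n^{1.1}$. There are at most $2n^{0.9}$ heavy indices. Put $g=\lceil n^{0.9}\rceil$ and $I_s=\{(s-1)g+1,\dots,sg\}$. For each $s\ge1$ with $(s+1)g\le T$, we match integers $y\in I_s$ to non-heavy indices $j\in I_{s+1}$. Every such pair satisfies $1\le F_j-y\le n^{1.1}$.

While both sides have at least $n^{0.7}$ unmatched elements, some difference $F_j-y$ is shared by at least $n^{0.3}$ pairs of them. Among these pairs, each $j$ occurs at most once and each $y$ at most twice. So at least half of them can be chosen disjoint; add those to the matching. In total, this uses at most $2n^{0.7}$ different differences. The number of integers $y\in[1,T]$ left unmatched is at most

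$$(T/g)\,n^{0.7}+2n^{0.9}+2g=O(n^{0.9}).$$

Whenever $y$ is matched to $j$ and a spare piece has size $y$, meet the demand $F_j$ with that piece and the outside piece $F_j-y$. Suppose that $\tau$ spare pieces are used in this way. Every other spare piece is unmatched or exceeds $T$, so

$$\sigma-\tau\le\sqrt S-T+O(n^{0.9}).$$

Meet each heavy demand with one outside piece. Meet each remaining demand with two, given by its expansion in base $\lceil n^{0.6}\rceil$. There are at most $2T-\tau$ outside pieces. They are integers with sum at most $2S$, and they take $O(n^{0.9})$ values. By (6) and Lemma 2(b),

$$L(r)\le(n-D)+(D+\sigma-T)+(2T-\tau)+O\big(n^{0.9}(\log n)^2\big).$$

The bound on $\sigma-\tau$ gives the claim. □

### 3.5. Proofs of the theorems

The lower bounds below use Proposition 5 of the Appendix.

**Proof of Theorem 1.** Let $\Phi$ be the maximum in (7), and let $X$ be its third term. Put $N=L^*(n,S)$. Note that $\Phi\ge m\to\infty$.

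*Lower bound.* Applying (4) to a vector with $r_1=1$ gives $N\ge m$. Proposition 5(b) gives $N\ge n+\min(n,\sqrt S)-o(\Phi)$, since $\sqrt n\le\sqrt\Phi$. Finally, either $N+1>nm\ge X$, or Proposition 5(c) gives

$$N+1\ge\frac{(n-1)(m-\log n)}{\log(8nm)}\ge(1-o(1))X-o(m).$$

Hence $N\ge(1-o(1))\Phi$.

*Upper bound.* It suffices to show that every sequence of pairs $(n,S)$ with $S\to\infty$ has a subsequence on which $N\le(1+o(1))\Phi$. Put $\ell=\log(nM)$, so that $\ell\to\infty$ and $\ell\sim\log(nm)$. We may assume that one of the following cases holds throughout.

*Case 1: $n\le\ell^5$.* Then $\log n=o(m)$, so $X\sim nM/\ell$. Apply Proposition 1(a) with $b=\min\{n,\lfloor\ell-13\log\ell\rfloor\}$. The main term is $(1+o(1))\max\{m,X\}$. The error is $o(m)$, because $nb2^b\le n^2M/\ell^{12}\le M/\ell^2$.

*Case 2: $n>\ell^5$ and $M>\ell^5$.* Again $X\sim nM/\ell$. Apply Proposition 2 with $a=\lfloor\log(n/\ell^4)\rfloor$ and $b=\lfloor\log(M/\ell^4)\rfloor$. Then $w\sim\ell$, and the error is $O(nM/\ell^2)$.

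*Case 3: $M\le\ell^5$.* Then $\log n\sim\ell$, so $n\to\infty$. We may assume that $m/\log n\to\mu\in[1,\infty]$.

If $\mu=\infty$, then $X\sim nM/\ell$ and $n=o(X)$. Put $a=\lfloor\log(n/\ell^3)\rfloor$, and cut each exponent into the terms of its expansion in base $2^a$. Lemma 2(b) gives

$$N\le n\lceil M/a\rceil+3a2^aM=(1+o(1))X.$$

If $\mu<\infty$, then $X=(\mu-1+o(1))n$. On a subsequence with $S\le n^2$, use Proposition 4. On a subsequence with $S>n^2$, we have $\Phi\ge(\max\{2,\mu-1\}-o(1))n$. There Proposition 3 applies with every fixed exponent greater than $\max\{3,\mu\}$, which gives the claim. □

**Proof of Theorem 2.** Finiteness and the upper bound follow from Proposition 1(b).

For the lower bound, let $n\ge8$, $m=2^{n-6}$ and $N=L^*(n,2^m)$. If $N\ge2m$, we are done. Otherwise $\log(8(N+1))\le n-2$, and Proposition 5(c) gives

$$N+1\ge\frac{n-1}{n-2}\,(m-\log n)\ge m+\frac mn-2\log n .\qquad\square$$

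## 4. Comparison of the bounds

Let $S=2^m\ge2n$ with $m$ an integer, and put $k=\lfloor\log(S/n)\rfloor$. If $r_1=\dots=r_{n-1}=2^k-1$, the right-hand side of (3) is at least $(n-1)k$. Table 1 compares this value and the lower bound (4) with the true worst case.

**Table 1.** Leading terms as $S=2^m\to\infty$, with $c>0$ and $\mu$ fixed.

| Regime | Lower bound (4) | Worst case of (3), at least | $L^*(n,S)$ |
|---|---|---|---|
| $n$ fixed | $m$ | $(n-1)m$ | $m$ |
| $n\sim c\log m$ | $m$ | $cm\log m$ | $\max(1,c)\,m$ |
| $n=m$ | $n$ | $n^2$ | $n^2/(2\log n)$ |
| $m\sim\mu\log n$, $\mu\ge3$ | $n$ | $(\mu-1)n\log n$ | $(\mu-1)n$ |
| $m\sim\mu\log n$, $2<\mu\le3$ | $n$ | $(\mu-1)n\log n$ | $2n$ |
| $S\sim cn^2$ | $n$ | $n\log n$ | $(1+\min(1,\sqrt c))\,n$ |
| $m\sim\mu\log n$, $1<\mu<2$ | $n$ | $(\mu-1)n\log n$ | $n$ |

The third row also shows that the order $O(\max\{\log S,n-1\})$ listed in [2, Table 1] cannot hold with a constant independent of $n$.

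## 5. Conclusion

We determined the worst-case size of a minimal simple conic reformulation up to a factor $1+o(1)$, for every relation between the number of blocks and the power. The results are asymptotic, and we make no claim that the constructions outperform existing heuristics on small instances. Our constructions also use the cyclic references permitted by Definition 2, which the pairing procedure of [6] does not generate.

Two questions remain open. The first is whether (7) holds for acyclic reformulations when $S$ is a power of two. The second is the exact order of $\gamma(n)$, where our bounds differ by a factor of order $n$.

## Appendix

We prove here that difficult instances exist. Let $\omega(r)$ be the number of different odd parts among $r_1,\dots,r_n$.

**Proposition 5.** *Let $2\le n\le S$ and $N=L^*(n,S)$.*

*(a) Every $r$ with $n$ entries satisfies $L(r)\ge n+\omega(r)-2$.*

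*(b) $N\ge n+\min(n,\sqrt S)-\sqrt n-3$.*

*(c) $(N+1)\log\big(8(N+1)\big)\ge(n-1)\log(S/n)$.*

**Proof.** (a) Take a smallest network, with $L=L(r)$ splitters. Its digraph has $2L$ arcs. It has $L+n-1$ vertices other than the root, each of indegree at least one. Call such a vertex a *junction* if its indegree is at least two. Counting arcs shows that there are at most $L-n+1$ junctions.

From an entry, follow the unique incoming arcs backwards until the root or a junction is reached, possibly after no steps. This process terminates, because every vertex is reachable from the root. Each step doubles the value. So every $r_i$ is a power of two times one of at most $L-n+2$ numbers. Two integers whose ratio is a power of two have the same odd part, and hence $\omega(r)\le L-n+2$.

(b) Put $D=\min\{n-1,\lfloor\sqrt{S-n}\rfloor\}$. Take the exponents $1,3,\dots,2D-1$, then $n-1-D$ ones, and finally the positive integer $S-D^2-(n-1-D)$. Then $\omega(r)\ge D\ge\min(n,\sqrt S)-\sqrt n-1$, and (a) applies.

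(c) The number of exponent vectors with sum $S$ is $\binom{S-1}{n-1}\ge(S/n)^{n-1}$. By Lemma 1, their smallest networks have different digraphs.

Explore such a digraph, with $j\le N$ splitters, breadth first from the root, and number the splitters as they are discovered. Of the $2j$ arcs, exactly $j-1$ discover a new splitter. Each of the other $j+1$ ends at one of at most $N+n$ numbered splitters or labelled entries. These data determine the digraph. Therefore

$$(S/n)^{n-1}\le\sum_{j=1}^N\binom{2j}{j-1}(N+n)^{j+1}\le4^N(N+n)^{N+1},$$

where we used $\binom{2j}{j-1}\le4^j/2$. By (a), $N\ge n-1$, so the last expression is at most $(8(N+1))^{N+1}$. Taking logarithms gives (c). □

## References

Numbered statements and tables in [2] and [12] refer to the arXiv versions.

[1] A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, 2001.

[2] V. Blanco, M. Martínez-Antón, On minimal extended representations of generalized power cones, SIAM J. Optim. 34 (2024); arXiv:2311.10470.

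[3] V. Blanco, M. Martínez-Antón, Optimal mediated graphs: the role of combinatorics in conic optimization, arXiv:2502.03288, 2025.

[4] A. Brauer, On addition chains, Bull. Amer. Math. Soc. 45 (1939) 736–739.

[5] P. Erdős, Remarks on number theory III: On addition chains, Acta Arith. 6 (1960) 77–81.

[6] R. Kian, E. Berk, Ü. Gürler, Minimal conic quadratic reformulations and an optimization model, Oper. Res. Lett. 47 (6) (2019) 489–493.

[7] V.V. Kochergin, On Bellman's and Knuth's problems and their generalizations, Fundam. Prikl. Mat. 20 (6) (2015) 159–188.

[8] O.B. Lupanov, On rectifier and contact-rectifier circuits, Dokl. Akad. Nauk SSSR 111 (1956) 1171–1174.

[9] Y. Morenko, A. Vinel, Z. Yu, P. Krokhmal, On p-norm linear discrimination, European J. Oper. Res. 231 (3) (2013) 784–789.

[10] E.I. Nechiporuk, On rectifier networks, Dokl. Akad. Nauk SSSR 148 (1963) 50–53.

[11] N. Pippenger, On the evaluation of powers and monomials, SIAM J. Comput. 9 (1980) 230–250.

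[12] J. Wang, Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation, SIAM J. Optim. 34 (2024); arXiv:2206.05924.

[13] A.C. Yao, On the evaluation of powers, SIAM J. Comput. 5 (1) (1976) 100–103.

[14] H. Zhou, H.-L. Chen, J. Bruck, Synthesis of stochastic flow networks, arXiv:1209.0724, 2012.
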